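# Hannan consistency under partial monitoring with experts of infinite mean loss: the exact moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice for unbounded losses in the combined label efficient and multi-armed bandit problem. Allenberg, Auer, Györfi and Ottucsák proved Hannan consistency under a growth condition on the squared losses of all experts. We give an algorithm that is Hannan consistent against adaptive environments under a strictly weaker condition, which for clearly inferior experts asks only for a moment of very low order. For stationary ergodic losses it suffices that one expert has a finite mean and that every expert satisfies $\mathbb E[\ln\ell\,\ln\ln\ell]<\infty$ in the bandit problem, or $\mathbb E[\ell^\beta\ln\ln\ell]<\infty$ when the query probability is $t^{-\beta}$, $0<\beta<1$. We prove that neither moment function can be replaced by one of smaller order.

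## 1 Introduction

In on-line prediction an algorithm follows one of finitely many experts in each round and pays that expert's loss. The losses are set by an environment that may react to earlier choices. The algorithm is Hannan consistent if, with probability one, its average loss is asymptotically no larger than that of the best expert. For bounded losses this can be achieved with full information (Hannan [14]), with bandit feedback (Auer *et al.* [3]) and with occasional queries (Cesa-Bianchi *et al.* [7]). The last two restrictions were combined by György and Ottucsák [12]; see also Audibert and Bubeck [2].

Unbounded losses create a conflict under partial monitoring. The algorithm has to return to a poor expert infinitely often, since that expert may improve. A single such visit may cost more than all previous rounds together. This paper determines how heavy the losses of poor experts may be.

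The closest earlier result is Theorem 3 of Allenberg, Auer, Györfi and Ottucsák [1]. For query probabilities $\varepsilon_0t^{-\beta}$, it states that their algorithm Green is Hannan consistent if the average squared loss of *every* expert over $n$ rounds is $O(n^\nu)$. The constraints on the parameters of Green can be met exactly when $3\nu/2+\beta<1$.

Later work removed the need to know the scale of the losses (Hadiji and Stoltz [13], Putta and Agrawal [19]). For $N$ experts with nonnegative losses $\ell_{i,t}$, Chen and Zhang [8] bounded the expected bandit regret by $\widetilde O\big((N\sum_t\max_i\ell_{i,t}^2)^{1/2}\big)$. In [9] they gave a high probability bound proportional to the largest loss. Work on heavy tails assumes that every expert has a moment of order greater than one (Bubeck *et al.* [5], Huang *et al.* [15], Genalti and Metelli [11], Shibukawa and Ito [21]). Zhong *et al.* [22] allow symmetric noise without a mean, but their regret compares location parameters and not the losses suffered.

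None of these results gives Hannan consistency when one expert has i.i.d. losses of infinite mean. In that case $\limsup_n\ell_{j,n}/n=\infty$ almost surely, and an algorithm that ever follows the expert has infinite expected loss. We show that Hannan consistency is nevertheless attainable.

- Theorem 2 gives a pathwise sufficient condition, valid against adaptive environments. It contains Theorem 3 of [1] and extends it to the whole range $\nu+\beta<1$, without knowledge of $\nu$. Its main feature is that inferior experts need only a logarithmic moment when $\beta=0$, and a moment of order about $\beta$ otherwise.
- Corollary 2 gives the resulting moment condition for stationary ergodic losses.
- Theorem 3 shows that this moment condition is the best possible.

Several of our tools are known. The weight update is the specialist update of Freund *et al.* [10]. Logarithms of importance weighted estimates appear in Neu [18] and Sakhi *et al.* [20], and lower confidence sequences for nonnegative heavy-tailed data in Mineiro [17]. Testing discarded experts at a low rate is an idea of Bubeck and Slivkins [6] and Auer and Chiang [4]. The lower bound uses a product density argument in the manner of Kakutani [16].

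## 2 Sequential prediction and the feedback models

There are $N\ge2$ experts and a known nonincreasing sequence of query probabilities $\varepsilon_t\in(0,1]$. In round $t=1,2,\dots$

1. the environment fixes losses $\ell_{1,t},\dots,\ell_{N,t}\in[0,\infty)$;
2. the algorithm selects an expert $I_t$ and loses $\ell_{I_t,t}$;
3. an independent coin $S_t\in\{0,1\}$ with $\mathbb P(S_t=1)=\varepsilon_t$ is tossed;
4. the algorithm sees $S_t$, and it sees $\ell_{I_t,t}$ if $S_t=1$.

The environment may randomize and may use everything that happened in earlier rounds. Put
$$\widehat L_n=\sum_{t\le n}\ell_{I_t,t},\qquad L_{i,n}=\sum_{t\le n}\ell_{i,t},\qquad L_n^*=\min_iL_{i,n},$$
and let $i_n$ be an expert attaining the minimum. Hannan consistency means that
$$\limsup_{n\to\infty}\frac1n\big(\widehat L_n-L_n^*\big)\le0\qquad a.s.$$

The losses may be random, so a condition on them is an event. A statement made under a condition is meant to hold almost surely on that event. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the sample point.

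The protocol above is the problem **LE+MAB**. It has three easier relatives.

- In the **multi-armed bandit** problem (MAB), $\varepsilon_t=1$.
- In the **label efficient** problem (LE), a query reveals all $N$ losses.
- With **full information** (FI), all losses are revealed in every round.

## 3 The algorithm

The algorithm has one parameter, a nondecreasing sequence of truncation levels $b_t\ge1$ such that
$$\frac{b_t\ln\ln t}{t\varepsilon_t}\to0. \tag{1}$$
Each loss is split into a truncated part and an overshoot,
$$x_{i,t}=\min\{\ell_{i,t},b_t\},\qquad v_{i,t}=\ell_{i,t}-x_{i,t}.$$
Time is divided into epochs $D_k=\{2^{k-1},\dots,2^k-1\}$, $k\ge1$. Define
$$g_k=\ln(k+2),\qquad \rho_k=\Big(\frac{b_{2^k}\,g_k}{2^k\varepsilon_{2^k}}\Big)^{1/2},\qquad \eta_k=\frac{g_k}{\rho_k2^k}.$$
Then $\rho_k\to0$ by (1), and
$$\frac{g_k}{\eta_k}=\rho_k2^k,\qquad \frac{\eta_kb_{2^k}}{\varepsilon_{2^k}}=\rho_k,\qquad \frac{\eta_k^2\,2^kb_{2^k}}{\varepsilon_{2^k}}=g_k. \tag{2}$$

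Algorithm Gate, shown in Figure 1, keeps a lower estimate $\underline L_{j,t}$ of each expert's loss and an upper estimate $U_t$ of its own truncated loss. An expert is kept out of the weighting while these estimates show that it is not needed. Such an expert is followed only in rare exploration rounds, at a rate that goes up after each epoch in which it was admitted. An admitted expert accumulates second order charges $d_{i,t}$, and it is dropped for the rest of the epoch when their sum becomes too large.

---

**Algorithm Gate**

Set $U_0=0$, and define $\underline L_{j,0}$ by step (5) with an empty sum. At the start of epoch $k$ no expert is admitted, all weights are reset to $1$, and $m_{j,k}$ is one plus the number of earlier epochs in which $j$ was admitted.

For each round $t\in D_k$:

(1) Admit, for the rest of the epoch, every $j$ with $\underline L_{j,t-1}\le\max\{U_{t-1},\min_i\underline L_{i,t-1}\}$.

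(2) Let $A_t$ be the set of admitted experts $i$ with $\sum_{s\in D_k,\,s<t}d_{i,s}\le g_k/\sqrt{\rho_k}$. If $A_t\ne\emptyset$, draw $J_t\in A_t$ with probabilities $p_{i,t}=w_{i,t}/\sum_{j\in A_t}w_{j,t}$. Otherwise let $J_t$ be the admitted expert of least index.

(3) Independently draw $E_t\in\{0,1,\dots,N\}$, where $j\ge1$ has probability
$$\gamma_{j,t}=\min\Big\{\frac1{2N},\ \frac{\rho_k}{b_{2^k}},\ \frac{m_{j,k}\,g_k}{2^k\varepsilon_t}\Big\}.$$
Play $I_t=J_t$ if $E_t=0$, and $I_t=E_t$ otherwise.

(4) With $q_t=\varepsilon_t(1-\sum_j\gamma_{j,t})$ and $\pi_{j,t}=\varepsilon_t\gamma_{j,t}$, compute
$$u_t=\frac{\eta_k\,x_{J_t,t}\,S_t\,\mathbb I_{\{E_t=0\}}}{q_t},\qquad \widetilde\ell_{j,t}=\frac{\ell_{j,t}\,S_t\,\mathbb I_{\{E_t=j\}}}{\pi_{j,t}}.$$

(5) Set $U_t=U_{t-1}+(u_t+u_t^2)/\eta_k$ and
$$\underline L_{j,t}=\max_{r=1,2,\dots}2^r\Big(\sum_{s\le t}\ln\big(1+2^{-r}\widetilde\ell_{j,s}\big)-2g_r\Big).$$

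(6) For $i\in A_t$ put $z_{i,t}=u_t\mathbb I_{\{J_t=i\}}/p_{i,t}$ and
$$d_{i,t}=\frac{p_{i,t}z_{i,t}^2}{1+z_{i,t}},\qquad w_{i,t+1}=\frac{w_{i,t}}{(1+z_{i,t})Z_t},\qquad\text{where } Z_t=\sum_{j\in A_t}\frac{p_{j,t}}{1+z_{j,t}}.$$
For $i\notin A_t$ put $z_{i,t}=d_{i,t}=0$ and $w_{i,t+1}=w_{i,t}$.

---

**Fig. 1.** Algorithm Gate for LE+MAB

Step (1) always admits a minimizer of $\underline L_{i,t-1}$, so $J_t$ is well defined. The maximum in step (5) is attained, because its $r$-th term is at most $\sum_{s\le t}\widetilde\ell_{j,s}-2^{r+1}g_r$. Step (6) keeps the sum of all weights equal to $N$.

## 4 Bounds on the truncated regret

Let $X_n=\sum_{t\le n}x_{J_t,t}$. The first result uses a condition on the best expert alone:
$$\sum_{t\le n}x_{i_n,t}^2=O(nb_n). \tag{A}$$

**Theorem 1.** *Under (A), algorithm Gate satisfies $X_n\le L_n^*+o(n)$ almost surely.*

*Remark 1.* Since $x_{i,t}^2\le b_n\ell_{i,t}$ for $t\le n$, condition (A) holds whenever $L_n^*=O(n)$.

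We write $\mathbb E_t$ for the conditional expectation given all rounds before $t$ and the losses of round $t$. Lemmas 1–3 need no assumption on the losses.

**Lemma 1.** *For $k,t\ge1$ let $V_{k,t}$ be determined by the end of round $t$, with $\mathbb E_te^{V_{k,t}}\le1$. Then, almost surely, $\sup_n\sum_{t\le n}V_{k,t}$ is finite for every $k$ and is at most $2g_k$ for all large $k$.*

*If $y\ge0$ and $\mathbb E_ty<\infty$, each of the following variables $V$ satisfies $\mathbb E_te^V\le1$:*

- *(a) $\ln(1+y)-\mathbb E_ty$;*
- *(b) $\mathbb E_t[y/(1+y)]-\ln(1+y)$;*
- *(c) $y-(1+\theta)\mathbb E_ty$, if $y\le\theta$ for a constant $\theta\le1$;*
- *(d) $\mathbb E_ty-y-y^2$, if $y\le1/2$.*

*In (c) and (d), $\mathbb E_ty$ may be replaced by $\mathbb E_t[y\mid J_t]$.*

*Proof.* The process $\exp(\sum_{t\le n}V_{k,t})$ is a nonnegative supermartingale started at $1$. Its supremum is finite almost surely and exceeds $e^{2g_k}$ with probability at most $(k+2)^{-2}$. The Borel–Cantelli lemma gives the first claim.

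For the examples use $1+s\le e^s$. This alone gives (a). For (b) use also $1/(1+y)=1-y/(1+y)$. For (c) use $e^y\le1+(1+\theta)y$ on $[0,\theta]$, and for (d) use $e^{-y-y^2}\le1-y$ on $[0,1/2]$. The last claim follows by conditioning on $J_t$ first. □

**Lemma 2.** *Almost surely there is a finite $C$ such that for all $j$, $n$ and $r$,*
$$\sum_{t\le n}\frac{\ell_{j,t}}{1+2^{-r}\ell_{j,t}/\pi_{j,t}}-2^{r+2}g_r-C\ \le\ \underline L_{j,n}\ \le\ L_{j,n}+C.$$

*Proof.* For $y=2^{-r}\widetilde\ell_{j,t}$ we have
$$\mathbb E_ty=2^{-r}\ell_{j,t},\qquad \mathbb E_t\frac{y}{1+y}=\frac{2^{-r}\ell_{j,t}}{1+2^{-r}\ell_{j,t}/\pi_{j,t}}.$$
Apply Lemma 1 with $r$ in the role of $k$. Part (a) gives the upper bound and part (b) the lower bound. The finitely many exceptional values of $r$ are absorbed into $C$. □

Since $q_t\ge\varepsilon_t/2$, (2) gives
$$0\le d_{i,t}\le u_t\le2\rho_k\qquad(t\in D_k). \tag{3}$$
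When we apply Lemma 1 epoch by epoch, we set $V_{k,t}=0$ for $t\notin D_k$, and also for the finitely many $k$ with $\rho_k>1/4$.

**Lemma 3.** *Almost surely $X_n\le U_n+o(n)$ and $U_n\le(1+o(1))X_n+o(n)$.*

*Proof.* We have $\mathbb E_t[u_t\mid J_t]=\eta_kx_{J_t,t}$. Apply Lemma 1(d), and Lemma 1(c) with $\theta=2\rho_k$, to $y=u_t$. By (2) and (3), for all large $k$ and all $n\in D_k$,
$$\sum x_{J_t,t}-2\rho_k2^k\ \le\ \sum\frac{u_t+u_t^2}{\eta_k}\ \le\ (1+2\rho_k)^2\sum x_{J_t,t}+4\rho_k2^k,$$
where the sums run over $2^{k-1}\le t\le n$. Add these inequalities over the epochs and use $\rho_k\to0$. □

**Proof of Theorem 1.** Let $K$ be the constant in (A). Take $k$ large and $n\in D_k$, and write $i=i_n$. All error terms below are uniform in $n\in D_k$.

*The best expert is not dropped.* We have
$$\mathbb E_td_{j,t}\le\frac{\eta_k^2x_{j,t}^2}{q_t}\le\frac{2\eta_k^2x_{j,t}^2}{\varepsilon_{2^k}}$$
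for every $j$. Apply Lemma 1(c) with $\theta=1$ to each of the $N$ experts. Together with (A) and (2), this gives
$$\sum_{t=2^{k-1}}^nd_{i,t}\le(4K+2)g_k\le g_k/\sqrt{\rho_k}.$$
Let $\tau$ be the round of $D_k$ in which $i$ is admitted, with $\tau=n+1$ if this has not happened by round $n$. Among the rounds $2^{k-1},\dots,n$, we then have $i\in A_t$ exactly for $t\ge\tau$.

*The rounds from $\tau$ to $n$.* Put $d_t=\sum_jd_{j,t}$. In these rounds $A_t\neq\emptyset$, and the identity $1/(1+z)=1-z+z^2/(1+z)$ gives $Z_t=1-u_t+d_t$. The weight of $i$ is $1$ in round $\tau$ and never exceeds $N$. Hence
$$\sum_{t=\tau}^n(u_t-d_t)\le-\sum_{t=\tau}^n\ln Z_t\le\ln N+\sum_{t=\tau}^n\ln(1+z_{i,t}).$$
For every $j$, apply Lemma 1(a) to $z_{j,t}$, and Lemma 1(d), conditioned on $J_t$, to $u_t\mathbb I_{\{j\in A_t\}}$. For $j=i$ we get
$$\sum_{t=\tau}^n\ln(1+z_{i,t})\le\eta_k\sum_{t=\tau}^nx_{i,t}+2g_k,\qquad \eta_k\sum_{t=\tau}^nx_{J_t,t}\le\sum_{t=\tau}^n(u_t+u_t^2)+2g_k.$$
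Moreover $u_t^2=(p_{J_t,t}+u_t)d_t\le2d_t$. Step (2) and inequality (3) give $\sum_{t\in D_k}d_t\le N(g_k/\sqrt{\rho_k}+1)$. Combining these bounds,
$$\sum_{t=\tau}^n(x_{J_t,t}-\ell_{i,t})\le\frac{\ln N+4g_k+3N(g_k/\sqrt{\rho_k}+1)}{\eta_k}=O\big(\sqrt{\rho_k}\,2^k\big). \tag{4}$$

*The rounds before $\tau$.* Let $R_n=\max\{X_n-L_n^*,0\}$. If $\tau=2^{k-1}$, then $X_{\tau-1}-L_{i,\tau-1}\le R_{2^{k-1}-1}$. Otherwise $i$ failed the admission test in round $\tau-1$, so $U_{\tau-2}<\underline L_{i,\tau-2}$. Lemmas 2 and 3 and $b_{2^k}=o(2^k)$ then give
$$X_{\tau-1}\le X_{\tau-2}+b_{2^k}\le L_{i,\tau-1}+o(2^k).$$

In both cases, adding (4) yields $R_n\le R_{2^{k-1}-1}+o(2^k)$ for all $n\in D_k$. Iterating over the epochs gives $R_n=o(n)$. □

## 5 Hannan consistency

Call expert $j$ **mild** if $\sum_{t\le n}v_{j,t}=o(n)$. Put $\Lambda_n=L_n^*+n$. Call expert $j$ **inferior** if there are $M<\infty$ and $\Delta\in(0,1]$ such that
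$$\sum_{t\le n}\min\Big\{\ell_{j,t},\,\frac{M\Lambda_n}{n}\Big\}\ \ge\ L_n^*+\Delta\Lambda_n\qquad\text{for all large }n. \tag{5}$$
When $L_n^*=O(n)$, this says that the losses of $j$, capped at some constant, still have an average that exceeds the best average by a margin. The algorithm does not know $M$, $\Delta$, or which experts are of which kind.

**Theorem 2.** *Run algorithm Gate for LE+MAB with levels $b_t$ satisfying (1). Assume (A), and assume that every expert $j$ is either mild, or is inferior and satisfies*
$$\sum_{t\ge3}\frac{\ln\ln t}{t\,\varepsilon_t}\,\min\Big\{1,\frac{v_{j,t}}t\Big\}<\infty. \tag{B}$$
*Then*
$$\limsup_{n\to\infty}\frac1n\big(\widehat L_n-L_n^*\big)\le0\qquad a.s.$$

For the query probabilities of [1] we make the fixed choice
$$\varepsilon_t=\varepsilon_0t^{-\beta},\qquad b_t=\max_{1\le s\le t}\frac{s^{1-\beta}}{\ln(es)},\qquad 0<\varepsilon_0\le1,\quad0\le\beta<1. \tag{6}$$
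It satisfies (1), and $b_t\to\infty$.

**Corollary 1.** *Assume (6), and let $0\le\nu<1-\beta$ and $\delta>0$. Suppose that $L_n^*=O(n)$ or $\frac1n\sum_{t\le n}\ell_{i_n,t}^2=O(n^\nu)$. Then Gate is Hannan consistent if every expert $j$ has one of the following properties:*

- *(i) $\frac1n\sum_{t\le n}\ell_{j,t}^2=O(n^\nu)$;*
- *(ii) $\ell_{j,t}=O(t^\nu)$;*
- *(iii) $j$ is inferior and $\frac1n\sum_{t\le n}\varphi(\ell_{j,t})=O(1)$, where $\varphi(x)=\ln^{1+\delta}(1+x)$ if $\beta=0$ and $\varphi(x)=x^{\beta+\delta}$ if $\beta>0$.*

*Proof.* Condition (A) follows from Remark 1 or from $n^\nu=o(b_n)$. In case (i), $v_{j,t}\le\ell_{j,t}^2/b_t$ gives $\sum_{t\in D_k}v_{j,t}=O(k2^{k(\nu+\beta)})=o(2^k)$, so $j$ is mild. In case (ii), $v_{j,t}=0$ for large $t$.

In case (iii) we check (B). If $\beta=0$, use $\min\{1,x/t\}\le t^{-1/2}+\mathbb I_{\{x>\sqrt t\}}$. Only $O(2^kk^{-1-\delta})$ rounds of $D_k$ have $\ell_{j,t}>\sqrt t$, so $D_k$ contributes $O(g_kk^{-1-\delta})$ to the series. If $\beta>0$, we may decrease $\delta$ so that $\beta+\delta\le1$. Then $\min\{1,x/t\}\le(x/t)^{\beta+\delta}$, and $D_k$ contributes $O(g_k2^{-k\delta})$. Both bounds are summable. □

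The hypothesis of Theorem 3 of [1] is the case in which all experts satisfy (i) and $3\nu/2+\beta<1$.

For stationary losses, inferiority need not be assumed and the moment in (iii) can be made exact. Define
$$\Psi_0(x)=\ln(x+3)\ln\ln(x+3),\qquad \Psi_\beta(x)=(x+3)^\beta\ln\ln(x+3)\quad(0<\beta<1).$$

**Corollary 2.** *Assume (6). Let the loss vectors form a stationary ergodic process, independent of the algorithm's randomization and of the coins. If $\min_i\mathbb E\ell_{i,1}<\infty$ and $\mathbb E\Psi_\beta(\ell_{j,1})<\infty$ for all $j$, then Gate is Hannan consistent.*

*Proof.* Let $\mu=\min_i\mathbb E\ell_{i,1}$. By the ergodic theorem $L_n^*/n\to\mu$, so (A) holds.

Suppose $\mathbb E\ell_{j,1}<\infty$. Since $b_t\to\infty$, we have $\limsup_n\frac1n\sum_{t\le n}v_{j,t}\le\mathbb E(\ell_{j,1}-M)^+$ for every integer $M$. Hence $j$ is mild.

Suppose $\mathbb E\ell_{j,1}=\infty$. Choose $M$ with $\mathbb E\min\{\ell_{j,1},M\}>2\mu+1$. Since $\Lambda_n\ge n$, the ergodic theorem gives (5) with $\Delta=1$. Splitting the sum at $t=x+3$ shows that
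$$\sum_{t\ge3}t^{\beta-1}\ln\ln t\,\min\{1,x/t\}\le C_\beta\Psi_\beta(x).$$
So the series in (B) has finite expectation and converges almost surely. □

In the bandit problem Corollary 2 covers, for example, polynomial tails of every positive exponent. By Corollary 1, the same algorithm is Hannan consistent against every environment with bounded losses, whatever the bound. No algorithm with this property can do with a smaller moment.

**Theorem 3.** *Let $\varepsilon_t=\varepsilon_0t^{-\beta}$ with $0\le\beta<1$. Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(x)/\Psi_\beta(x)\to0$ as $x\to\infty$; for $\beta=0$ it is enough that the lower limit is $0$. Take any algorithm that is Hannan consistent against every environment with bounded losses. Then there are i.i.d. loss vectors with $\ell_{1,t}=1$ and $\mathbb E\psi(\ell_{j,t})<\infty$ for all $j$, such that*
$$\limsup_{n\to\infty}\frac1n\big(\widehat L_n-L_n^*\big)=\infty\qquad a.s.$$

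*Remark 2. (The exact condition for MAB)* Let $\psi\ge0$ be nondecreasing. Consider all environments with bounded losses, together with all stationary ergodic ones in which some expert has a finite mean and every expert has a finite $\psi$-moment. By Corollary 2 and Theorem 3, a bandit algorithm that is Hannan consistent on this class exists if and only if
$$\liminf_{x\to\infty}\frac{\psi(x)}{\ln x\,\ln\ln x}>0.$$
This characterizes moment conditions, not individual distributions: the distribution in Theorem 3 depends on the algorithm. The proof also uses that bounded environments may react to past choices.

*Remark 3. (Other feedback models)* In the proof of Theorem 2, condition (B) serves only to bound the overshoot paid in exploration rounds. The following changes to the choice of $I_t$ leave all estimates and weights as they are.

- **FI and LE.** Always play $I_t=J_t$ and read $\ell_{E_t,t}$ from the feedback. Then (B) can be dropped.
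- **LE+MAB when $S_t$ is seen before $I_t$ is chosen.** Play $I_t=J_t$ whenever $S_t=0$. In Lemma 6 the event $\{E_t=j\}$ becomes $\{E_t=j,\,S_t=1\}$, so the factor $1/\varepsilon_t$ disappears from (B). Corollary 2 then holds with $\Psi_0$ for every $\beta<1$. This is again optimal, because such an algorithm can be simulated in MAB.

*Remark 4. (Inferiority and $\nu+\beta<1$ are needed)* Assume (6), and let $N=2$ and $t_r=2^{2^r}$. For each $r$, a fair coin picks an expert that loses $t_r^{1-\beta}$ in each of the $\lceil t_r^\beta\rceil$ rounds starting at $t_r$. All other losses are zero. Then $L_n^*=O(n)$, both experts satisfy (B), and their average squared losses are $O(n^{1-\beta})$.

With probability bounded away from zero, no query occurs in the $r$-th window before its last round. The choices in the window are then independent of the fair coin, so with conditional probability at least $1/2$ the algorithm loses at least $t_r/2$ there. The window ends before round $2t_r$, and by then the spared expert has lost $o(t_r)$. By the conditional Borel–Cantelli lemma, every algorithm has $\limsup_n(\widehat L_n-L_n^*)/n\ge1/4$ almost surely.

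## 6 Proofs

### 6.1 Proof of Theorem 2

Write the regret as
$$\widehat L_n-L_n^*=\underbrace{X_n-L_n^*}_{\text{Theorem 1}}+\underbrace{\sum_{t\le n}(x_{I_t,t}-x_{J_t,t})}_{\text{Lemma 4}}+\underbrace{\sum_{t\le n}v_{I_t,t}}_{\text{Lemma 6}}. \tag{7}$$
It suffices to bound each term from above by $o(n)$. The main step is Lemma 5, which shows that inferior experts are eventually shut out.

**Lemma 4.** *Almost surely $\sum_{t\le n}(x_{I_t,t}-x_{J_t,t})\le o(n)$.*

*Proof.* A round of $D_k$ contributes nothing if $E_t=0$, and at most $b_{2^k}$ otherwise. By Lemma 1(c), for large $k$ at most $2N2^k\rho_k/b_{2^k}+2g_k$ rounds of $D_k$ have $E_t\ne0$. Since $b_{2^k}g_k\le\rho_k^22^k$, any part of the epoch contributes at most $(2N\rho_k+2\rho_k^2)2^k=o(2^k)$. □

**Lemma 5.** *Under the conditions of Theorem 2, every inferior expert is admitted in only finitely many epochs.*

*Proof.* By (5), the experts cannot all be inferior. So some expert is mild, and $L_n^*\le nb_n+o(n)$. Thus $n\le\Lambda_n\le n^2$ for large $n$.

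Suppose that an inferior expert $j$ is admitted in infinitely many epochs. Then $m_{j,k}\to\infty$. For $t\in D_k$ we have $2^k\varepsilon_t/g_k\ge b_{2^k}/\rho_k^2$, and therefore
$$\frac{2^k\pi_{j,t}}{g_k}\ge\min\Big\{\frac1{2N\rho_k^2},\ \frac1{\rho_k},\ m_{j,k}\Big\}\to\infty.$$
All $\pi_{j,t}$ are positive, and $g_k/2^k$ decreases to zero. It follows that $\underline\pi_n=\min_{t\le n}\pi_{j,t}$ satisfies $n\underline\pi_n/\ln\ln n\to\infty$.

Let $M$ and $\Delta$ be as in (5). For large $n$ choose $r\ge1$ with
$$2^r\le\frac{\Delta\Lambda_n}{16\ln\ln n}<2^{r+1}.$$
Since $2^r\le n^2$, we have $g_r\le2\ln\ln n$ for large $n$, and so $2^{r+2}g_r\le\Delta\Lambda_n/2$. Also
$$\theta_n:=\frac{2^{-r}M\Lambda_n}{n\underline\pi_n}\le\frac{32M\ln\ln n}{\Delta\,n\underline\pi_n}\to0.$$
Each summand in the lower bound of Lemma 2 is increasing in $\ell_{j,t}$. Hence it is at least $\min\{\ell_{j,t},M\Lambda_n/n\}/(1+\theta_n)$. By (5), for large $n$,
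$$\underline L_{j,n}\ge\frac{L_n^*+\Delta\Lambda_n}{1+\theta_n}-\frac{\Delta\Lambda_n}2-C\ge L_n^*+\frac{\Delta\Lambda_n}3.$$

On the other hand, Lemma 2 gives $\min_i\underline L_{i,n}\le L_n^*+C$. Lemma 3 and Theorem 1 give $U_n\le L_n^*+o(\Lambda_n)$. So $j$ fails the admission test in all sufficiently late rounds, a contradiction. □

**Lemma 6.** *Under the conditions of Theorem 2, $\sum_{t\le n}v_{I_t,t}=o(n)$.*

*Proof.* The mild experts contribute $o(n)$ by definition. Let $j$ be inferior and satisfy (B). By Lemma 5, $J_t\ne j$ for all large $t$, so eventually $j$ is played only when $E_t=j$. By the same lemma $m_{j,k}$ is bounded, so $\gamma_{j,t}=O(\ln\ln t/(t\varepsilon_t))$.

Put $y_t=\mathbb I_{\{E_t=j\}}\min\{1,v_{j,t}/t\}$. Condition (B) gives $\sum_t\mathbb E_ty_t<\infty$. Lemma 1(c), applied to this single sequence, gives $\sup_n\sum_{t\le n}(y_t-2\mathbb E_ty_t)<\infty$. Hence $\sum_ty_t<\infty$. In particular $y_t<1$ for large $t$, so
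$$\sum_t\mathbb I_{\{E_t=j\}}\frac{v_{j,t}}t<\infty.$$
Kronecker's lemma yields $\sum_{t\le n}\mathbb I_{\{E_t=j\}}v_{j,t}=o(n)$. □

Theorem 2 now follows from (7). □

### 6.2 Proof of Theorem 3

Fix an algorithm as in the theorem. We regard its choices as functions of a random seed and of its past observations. For a distribution $F$, let $\mathbb P_F$ refer to the environment with $\ell_{1,t}=1$ and $\ell_{2,t}=\dots=\ell_{N,t}=Y_t$, where the $Y_t$ are i.i.d. with law $F$. Let $T_n=\sum_{t\le n}\mathbb I_{\{I_t\ne1\}}$.

We first bound $T_n$ from below when $F$ has bounded support. Then we add rare large values that the algorithm cannot avoid.

**Lemma 7.** *Let $F$ be supported on $[0,M]$, where $M\ge1$, and let $F(\{0\})\ge1/2$. There is $c_F>0$ such that*
$$\liminf_{n\to\infty}\mathbb P_F\big(T_n<c_F\Psi_\beta(n)\big)=0.$$
*If $\beta=0$, the lower limit is a limit.*

*Proof.* Put $\theta=1/(8M)$ and $a=\lceil8(M+1)\rceil$. For $k\ge1$ define
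$$B_k=\{a^{k-1}+1,\dots,a^k\},\qquad s_k=\sum_{t\in B_k}\varepsilon_t\mathbb I_{\{I_t\ne1\}},\qquad G_k=\Big\{s_k\le\frac\theta4\ln k\Big\}.$$
Call a round $t\in B_k$ *open* if the part of $s_k$ accumulated before $t$ is at most $(\theta/4)\ln k$. The open rounds contribute at most $(\theta/4)\ln k+1$ to $s_k$.

*A perturbed environment.* Take independent Bernoulli variables $\zeta_k$ with means $\alpha_k=k^{-3/4}/2$, and $\xi_t$ with mean $\theta$. In the open rounds of each block with $\zeta_k=1$, replace $Y_t$ by $\xi_tY_t$. This environment has bounded losses. Denote the resulting law by $\mathbb Q$.

On $\{\zeta_k=1\}\cap G_k$ all rounds of $B_k$ are open. With $n=a^k$, at most $s_k/\varepsilon_n=o(n)$ of them have $I_t\ne1$. By the law of large numbers for the $\xi_t$, on this event
$$\widehat L_n-L_{2,n}\ge n-\frac na-\frac{Mn}a-M\sum_{t\le n}\xi_t-o(n)\ge\frac{3n}4-o(n).$$
The algorithm is Hannan consistent under $\mathbb Q$. So $\mathbb Q$-almost surely only finitely many of the events $\{\zeta_k=1\}\cap G_k$ occur.

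*Likelihood ratios.* Let $\mathcal H_k$ be generated by the seed and the algorithm's observations up to round $a^k$. The law $(1-\theta)\delta_0+\theta F$ of $\xi_tY_t$ has a density $h$ with respect to $F$, and $\theta\le h\le2$. Let $W_k$ be the product of $h(\ell_{I_t,t})$ over the open rounds $t\in B_k$ with $I_t\ne1$ and $S_t=1$.

We have $\int h\,dF=1$, $\int h^2dF\le2$ and $\int h^{-1}dF\le1/\theta$. Under $\mathbb P_F$, given the past and $I_t$, the factor of an open round therefore has mean $1$. Its square has mean at most $\exp(\varepsilon_t\mathbb I_{\{I_t\ne1\}})$, and its reciprocal has mean at most $\exp(\varepsilon_t\mathbb I_{\{I_t\ne1\}}/\theta)$. Dividing by these bounds turns the corresponding products into supermartingales, and we obtain
$$\mathbb E_F[W_k\mid\mathcal H_{k-1}]=1,\qquad\mathbb E_F[W_k^2\mid\mathcal H_{k-1}]\le e\,k^{\theta/4},\qquad\mathbb E_F[W_k^{-1}\mid\mathcal H_{k-1}]\le e^{1/\theta}k^{1/4}. \tag{8}$$

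Given the $\zeta_k$, the density of $\mathbb Q$ with respect to $\mathbb P_F$ on $\mathcal H_K$ is $\prod_{k\le K}W_k^{\zeta_k}$. Averaging over the $\zeta_k$, the density is
$$\prod_{k\le K}\big(1+\alpha_k(W_k-1)\big). \tag{9}$$
Every factor is at least $1/2$, so the two laws are equivalent on each $\mathcal H_K$.

By (8), the variables $\alpha_k(W_k-1)$ are $\mathbb P_F$-martingale differences with summable second moments. So their sum and the sum of their squares converge, and (9) has a positive limit $\mathbb P_F$-almost surely. This limit is the density of the absolutely continuous part of $\mathbb Q$ on $\mathcal H_\infty=\sigma(\bigcup_k\mathcal H_k)$. Hence every $\mathbb Q$-null set of $\mathcal H_\infty$ is $\mathbb P_F$-null.

*The events $G_k$ are rare.* Let $f_k=\mathbb P_F(G_k\mid\mathcal H_{k-1})$. By the Cauchy–Schwarz inequality and (8),
$$\mathbb Q\big(\zeta_k=1,\,G_k\mid\mathcal H_{k-1},\zeta_1,\dots,\zeta_{k-1}\big)=\alpha_k\,\mathbb E_F[W_k\mathbb I_{G_k}\mid\mathcal H_{k-1}]\ge\frac{e^{-1/\theta}}{2}\cdot\frac{f_k^2}k.$$
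The conditional Borel–Cantelli lemma gives $\sum_kf_k^2/k<\infty$ almost surely under $\mathbb Q$, and hence under $\mathbb P_F$. By Kronecker's lemma $\frac1K\sum_{k\le K}f_k^2\to0$. The Cauchy–Schwarz inequality and bounded convergence then give
$$\frac1K\sum_{k\le K}\mathbb P_F(G_k)\to0. \tag{10}$$

Let $\beta>0$. By (10), $\mathbb P_F(G_k)\to0$ along a subsequence. Outside $G_k$, for large $k$ and a suitable $c_F>0$,
$$T_{a^k}\ge a^{(k-1)\beta}s_k\ge c_F\Psi_\beta(a^k).$$

Let $\beta=0$. By (10) and Markov's inequality, with probability tending to one at most $K/4$ of $G_1,\dots,G_K$ occur. In that case, for large $K$, all $a^K\le n<a^{K+1}$ and a suitable $c_F>0$,
$$T_n\ge\sum_{K/2<k\le K}s_k\ge\frac{K\theta}{16}\ln\frac K2\ge c_F\Psi_0(n).\qquad\square$$

**Proof of Theorem 3.** Start with $F_0=\delta_0$ and $n_0=1$. Suppose that $F_{r-1}$ has finite support and mass at least $1/2$ at zero, and let $c$ be its constant from Lemma 7. Choose an integer $n_r>n_{r-1}$ and a value $y_r\in[rn_r,2rn_r]$ such that $\kappa_r=r/(c\Psi_\beta(n_r))$ satisfies
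$$\mathbb P_{F_{r-1}}(\kappa_rT_{n_r}<r)\le2^{-r},\qquad\kappa_r\le\frac{2^{-r-1}}{n_{r-1}},\qquad\kappa_r\psi(y_r)\le2^{-r}. \tag{11}$$
This is possible because $\Psi_\beta(2rn)=O(\Psi_\beta(n))$ for fixed $r$. If $\beta>0$, take $n_r$ far along the subsequence of Lemma 7, and put $y_r=rn_r$. If $\beta=0$, take $y_r$ large with $\psi(y_r)/\Psi_0(y_r)$ small, and put $n_r=\lfloor y_r/r\rfloor$. Define
$$F_r=(1-\kappa_r)F_{r-1}+\kappa_r\delta_{y_r}.$$
Its mass at zero is at least $1-\sum_{s\le r}\kappa_s\ge1/2$, so the construction continues.

Take independent Bernoulli variables $\chi_{r,t}$ with means $\kappa_r$. Let $Y_t^0=0$. Let $Y_t^r=y_r$ if $\chi_{r,t}=1$, and $Y_t^r=Y_t^{r-1}$ otherwise. For each $r$, the $Y_t^r$ are i.i.d. with law $F_r$. Since $\sum_r\kappa_r<\infty$, the sequence $Y_t^r$ is almost surely constant for large $r$. The limits $Y_t$ are i.i.d., and by (11)
$$\mathbb E\psi(Y_t)\le\psi(0)+\sum_r\kappa_r\psi(y_r)<\infty.$$

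Run the algorithm against $Y^{r-1}$, $Y^r$ and $Y$, with the same seed and the same coins $S_t$. The first run is independent of $(\chi_{r,t})_t$. By (11), with probability at least $1-2^{-r}-e^{-r}$ it contains a round $t\le n_r$ with $I_t\ne1$ and $\chi_{r,t}=1$. The second run makes the same choices up to and including the first such round, where it loses $y_r$. The third run agrees with the second up to round $n_r$, except with probability at most $n_r\sum_{s>r}\kappa_s\le2^{-r}$.

By the Borel–Cantelli lemma, the run against $Y$ almost surely has $\widehat L_{n_r}\ge y_r\ge rn_r$ for all large $r$. Since $L_{n_r}^*\le L_{1,n_r}=n_r$, the theorem follows. □
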